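# PER-UPDATE CLIPPING WITH LONG LOCAL TRAINING CAN BE EXPONENTIALLY SLOWER THAN PER-SAMPLE CLIPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated learning, a client can clip every gradient (per-sample clipping) or its whole model update (per-update clipping). Li et al. (2024) proved a polynomial, dimension-free round bound for per-update clipping on $L$-smooth non-convex objectives, for any threshold $c$. It requires the local horizon $h$, the inner stepsize times the number of local steps, to be at most a small multiple of $1/L$. We show that no such bound holds once $hL$ exceeds an absolute constant, even for identical clients with exact gradients and a fixed inner stepsize at most $1/L$. In dimension $d$, every deterministic server algorithm then needs $\Omega(\min\{d,e^{\Omega(S)}\})$ rounds in the worst case to reach gradient norm $\varepsilon$. Here $S=\min\{F_0/(h\varepsilon^2),\,hF_0/c^2\}$ and $F_0$ is the initial gap. The exponent is optimal up to a factor $\mathcal O(\log(hL))$. On the same problems, per-sample clipping needs only polynomially many rounds, with the same local work and the same bound on the update norm. The exponential bound extends to randomized servers with bounded iterates, given sufficiently high dimension and arbitrarily small gradient noise.

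## 1 INTRODUCTION

Clipping limits how much one participant can move a shared model, which makes it a standard part of private FedAvg (McMahan et al., 2018). Li et al. (2024) compared its two usual forms under stochastic noise $\sigma$ and gradient dissimilarity $\zeta$. Per-sample clipping leaves a bias of order $\min\{\sigma+\zeta,(\sigma^2+\zeta^2)/c\}$. Per-update clipping can reach any accuracy, because a smaller inner stepsize $\eta_l$ shrinks the update before it is clipped. In both cases the bias vanishes when $\sigma=\zeta=0$.

Their per-update theorem assumes $\eta_l\tau L\le 1/32$, where $\tau$ is the number of local steps. A whole round of local training then moves no farther than one gradient step of size $1/L$. Such conditions normally serve to control client drift. Identical, noiseless clients have no drift, and unclipped FedAvg is then gradient descent for every $\tau$. One might therefore expect that the condition can be dropped for similar clients, or that a better server optimizer makes it unnecessary.

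We show that neither is true. Clipping keeps the direction of an update and erases its length. After long local training, the direction need not be a descent direction, and the server may have no way to check a guess of the length. It must then guess many lengths correctly in a row.

**Contributions:** Let $h=\eta_l\tau$. The lower bounds concern identical clients with fixed $\eta_l\le1/L$, $\tau$ and $c$, and with $hL$ above an absolute constant.

- With exact gradients, every deterministic server needs $\Omega(\min\{d,e^{\Omega(S)}\})$ rounds (Theorem I). A search over update lengths matches the exponent up to a factor $\mathcal O(\log(hL))$ (Theorem II).
- For small enough $c$ and large enough $d$, the usual FedAvg server may gain only a constant factor over its first round, whatever its outer stepsizes (Corollary I).
- In high dimension, the exponential bound holds for randomized servers with bounded iterates under any noise level $\sigma>0$ (Theorem III).
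- As the main tool, we show that a broad class of maps with a Lyapunov function are exactly $\tau$ steps of gradient descent in a larger space, with smoothness independent of $\tau$ and of the dimension (Lemma 4).

### 1.1 RELATED WORK

**Clipping bias:** Chen et al. (2020) and Koloskova et al. (2023) showed that clipped SGD can stall away from stationary points. Zhang et al. (2022) and Li et al. (2024) gave federated examples and non-convex guarantees. Das et al. (2021) analyzed clipped and normalized updates for convex clients. Error feedback removes the bias by changing what clients send (Khirirat et al., 2023; Islamov et al., 2025). The negative results in this literature concern specific update rules and rely on noise or heterogeneity. We know of no earlier super-polynomial round lower bound for clipped updates that covers all deterministic servers.

**Dynamics of local steps:** The closest work on this side is that of Charles & Rush (2022). They showed that iterated gradient steps need not form a gradient field, and exhibited periodic behavior of FedAvg with two different clients. Our clients are identical, and our obstruction is missing information.

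**Techniques:** We use the resisting rotations of Nemirovski & Yudin (1983) and Carmon et al. (2020). As in Drori & Shamir (2020), the hard function is interpolated from prescribed trajectories. Lemma 4 is inspired by the realization theorems for flows of Bárta et al. (2012) and Tao (2017). Its proof adapts the spirals of Nash (1954), the representation of one-forms by Narasimhan & Ramanan (1961), and Fourier features (Rahimi & Recht, 2007). Lemma 3 uses the modified equation of Euler's method (Hairer et al., 2006).

## 2 PROBLEM FORMULATION

There are $n$ clients, and all hold the same objective $f:\mathbb R^d\to\mathbb R$, so $\zeta=0$. Gradients are exact except in Theorem III.

**Assumption 1** (smoothness and initial gap). *$\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le F_0$.*

**Assumption 2** (fixed, stable local training). *The parameters $\eta_l\le1/L$, $\tau$ and $c>0$ are the same in every round.*

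These problems satisfy Assumptions 1–3 of Li et al. (2024). We write $\mathrm{clip}_c(u)=\min\{1,c/\|u\|\}\,u$ and

$$h=\eta_l\tau,\qquad S=\min\Big\{\frac{F_0}{h\varepsilon^2},\frac{hF_0}{c^2}\Big\},\qquad N_\varepsilon=\frac{F_0}{\min\{h\varepsilon^2,c\varepsilon\}}.$$

Under per-update clipping, a client that receives $x$ computes

$$y_0=x,\qquad y_{j+1}=y_j-\eta_l\nabla f(y_j),\qquad \Delta(x)=y_\tau-x,$$

and returns $\mathrm{clip}_c(\Delta(x))$. A *server algorithm* broadcasts $x_1=0$. It then chooses each $x_{r+1}\in\mathbb R^d$ as an arbitrary function of the parameters and all earlier messages. This includes momentum, adaptive stepsizes and restarts. The *FedAvg server* uses $x_{r+1}=x_r+\eta_{g,r}\,\mathrm{clip}_c(\Delta(x_r))$ with outer stepsizes $\eta_{g,r}\ge0$.

A run *reaches accuracy $\varepsilon$* if $\|\nabla f(y_j)\|\le\varepsilon$ in some round, for some $0\le j\le\tau$. The server need not see or recognize that point. Our lower bounds therefore also apply to $\min_r\|\nabla f(x_r)\|$.

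## 3 ALGORITHMS AND ROUND COMPLEXITY

### 3.1 PER-SAMPLE CLIPPING AND SHORT HORIZONS

Two elementary bounds serve as baselines.

**Proposition 1.** *Under Assumptions 1 and 2:*

1. *FedAvg with per-sample clipping at threshold $c/h$ sends updates of norm at most $c$. For every $\tau$, it reaches accuracy $\varepsilon$ within $1+2N_\varepsilon$ rounds.*
2. *If $\mu:=1-(h+\eta_l)L/2>0$, per-update clipping with $\eta_{g,r}=1$ reaches accuracy $\varepsilon$ within $1+N_\varepsilon/\mu$ rounds.*

### 3.2 PER-UPDATE CLIPPING WITH LONG HORIZONS

Below, $K$ is a sufficiently large absolute constant.

**Theorem I** (lower bound). *Let Assumption 2 hold with $hL\ge K$. For every deterministic server algorithm and every*

$$R\le K^{-1}\min\{d,\ e^{S/K}\},$$

*there is an $f$ satisfying Assumption 1 on which the first $R$ rounds do not reach accuracy $\varepsilon$.*

**Theorem II** (upper bound). *Let Assumptions 1 and 2 hold with $hL\ge1$. In every dimension, some deterministic server algorithm reaches accuracy $\varepsilon$ within*

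$$\Big(1+\frac{4F_0}{h\varepsilon^2}\Big)\big(117\sqrt{hL}\big)^{4S}\quad\text{rounds.}$$

For example, fix $hL\ge K$ and take $c\le h\varepsilon$. As $LF_0/\varepsilon^2\to\infty$, the dimension-free deterministic round complexity is then $\exp(\Theta(LF_0/\varepsilon^2))$.

**Corollary I** (the FedAvg server). *Let Assumption 2 hold with $hL\ge K$ and $c\le\sqrt{hF_0}/K$. For any outer stepsizes, any $R$ and any $d\ge KR$, there is an $f$ satisfying Assumption 1 such that every local iterate of the first $R$ rounds has gradient norm at least $K^{-1}\sqrt{F_0/h}$.*

**Comparison to the unclipped FedAvg:** Both scales in Corollary I are sharp up to constants. By Lemma 1, the first round already reaches accuracy $\sqrt{2F_0/h}$. If $c\ge\sqrt{2hF_0}$ and $\eta_{g,r}=1$, no update is shortened, and $R$ rounds reach accuracy $\sqrt{2F_0/(hR)}$.

**Extension to randomized servers:** Now let the clients use independent unbiased estimates of $\nabla f$ with variance at most $\sigma^2$, in the oracle model of Arjevani et al. (2023).

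**Theorem III** (randomized servers). *Let Assumption 2 hold with $hL\ge K$, and let $R\le K^{-1}e^{S/K}$. Fix $n$, $\sigma>0$ and $x_{\max}<\infty$, and let $d$ be sufficiently large in terms of all these parameters. For every randomized server with $\|x_r\|\le x_{\max}$, there are an $f$ satisfying Assumption 1 and an oracle of variance at most $\sigma^2$ such that, with probability at least $1/2$, the first $R$ rounds do not reach accuracy $\varepsilon$.*

### 3.3 COMPARISON BETWEEN THE TWO CLIPPING METHODS

Table 1: Worst-case rounds to reach accuracy $\varepsilon$ when $\sigma=\zeta=0$ and $\eta_l\le1/L$. All updates sent have norm at most $c$.

| Method | Condition | Rounds |
|---|---|---|
| Per-update (Li et al., 2024) | $hL\le\frac1{32}$, $2\sqrt n\le\eta_g\le\frac1{10hL}$ | $\mathcal O(1+N_\varepsilon/\eta_g)$ |
| Per-update (Proposition 1) | $(h+\eta_l)L<2$ | $\le1+N_\varepsilon/\mu$ |
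| Per-sample (Proposition 1) | any $h$ | $\le1+2N_\varepsilon$ |
| Per-update, any deterministic server (Theorem I) | $hL\ge K$ | $>K^{-1}\min\{d,e^{S/K}\}$ |

Per-sample clipping slows the local trajectory but still reports its endpoint. Per-update clipping reports a point on the chord between the two ends, where the objective may be larger than at the start.

### 3.4 PRACTICAL IMPLICATIONS

A polynomial, dimension-free analysis of per-update clipping at long horizons needs more than small noise and similar clients. It needs further structure, such as convexity, or a change to the protocol. In our noiseless setting, sending the single number $\|\Delta\|$ would restore gradient descent, although a private method would have to protect that number too.

**Limitation:** The constant $K$ is large, and we do not locate the transition between $2$ and $K$. The hard functions are artificial, and their dimension exceeds the number of rounds. We do not cover servers that change the client parameters, or randomized servers with $\sigma=0$. The oracle in Theorem III is not claimed to be the gradient of a sample loss.

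## 4 CONCLUSION

For dimension-free polynomial guarantees, the condition $\eta_l\tau L=\mathcal O(1)$ of Li et al. (2024) can be improved only in its constant. Beyond it, per-update clipping can be exponentially slower than per-sample clipping, even without noise or heterogeneity. Whether this also happens in dimension polynomial in $S$ remains open.

# Appendix

## A TECHNICALITIES

**Lemma 1** (one round). *Let $\mathcal E=\eta_l\sum_{j<\tau}\|\nabla f(y_j)\|^2$. Then*

$$f(x)-f(x+\Delta)\ge(1-\eta_lL/2)\,\mathcal E,\qquad \|\Delta\|^2\le h\mathcal E.$$

*If $hL\ge1$, then also $\|\nabla f(y_\tau)\|\le4\sqrt{L\mathcal E}$.*

*Proof.* The first two bounds follow from the descent lemma and Cauchy–Schwarz. For the third, let $m=\lfloor1/(\eta_lL)\rfloor$, so $m\le\tau$ and $m\eta_l\ge1/(2L)$. Each step multiplies the gradient norm by at most $1+\eta_lL$. Hence $\|\nabla f(y_\tau)\|\le e\|\nabla f(y_{\tau-k})\|$ for $1\le k\le m$, which gives $\mathcal E\ge\|\nabla f(y_\tau)\|^2/(2e^2L)$. □

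**Lemma 2** (smooth extension). *Let $\phi$ and $g$ be defined on a subset $\mathcal A$ of a Hilbert space, with*

$$|\phi(y)-\phi(x)-\langle g(x),y-x\rangle|\le C\|x-y\|^2,\qquad\|g(x)-g(y)\|\le C\|x-y\|.$$

*For every $C'\ge5C$ there is a $C'$-smooth $F$ with $F=\phi$ and $\nabla F=g$ on $\mathcal A$, and $\inf F\ge\inf_{\mathcal A}\big(\phi-\|g\|^2/(2C')\big)$.*

*Proof.* Applying the hypotheses to $(x,y)$ and $(y,x)$ gives

$$\phi(y)-\phi(x)-\tfrac12\langle g(x)+g(y),y-x\rangle\le\tfrac{C'}4\|x-y\|^2-\tfrac1{4C'}\|g(x)-g(y)\|^2 .$$

Let $m(x)=\inf_{y\in\mathcal A}\{\phi(y)+\langle g(y),x-y\rangle+\frac{C'}2\|x-y\|^2\}$. Theorem 3.4 of Azagra et al. (2018) states that, under the displayed inequality, $F=\mathrm{conv}(m+\frac{C'}2\|\cdot\|^2)-\frac{C'}2\|\cdot\|^2$ is a $C'$-smooth extension of $(\phi,g)$. If $m_0$ is the infimum in the statement, then $m\ge m_0$. Since $m_0+\frac{C'}2\|\cdot\|^2$ is convex, $F\ge m_0$. □

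## B UPPER BOUNDS

*Proof of Proposition 1.* A per-sample step with gradient $g$ lowers $f$ by at least $\frac{\eta_l}2\min\{\|g\|^2,\frac ch\|g\|\}$. So a round that misses accuracy $\varepsilon$ lowers $f$ by at least $\frac12\min\{h\varepsilon^2,c\varepsilon\}$. This proves part 1.

For part 2, let $s=\min\{1,c/\|\Delta\|\}$. Smoothness and Lemma 1 give

$$f(x+s\Delta)\le(1-s)f(x)+sf(x+\Delta)+\tfrac L2s(1-s)\|\Delta\|^2\le f(x)-\mu s\mathcal E .$$

In a round that misses the accuracy, $s\mathcal E\ge\min\{\mathcal E,c\sqrt{\mathcal E/h}\}\ge\min\{h\varepsilon^2,c\varepsilon\}$. □

*Proof of Theorem II.* Put $a=\max\{c,h\varepsilon\}$, so that $S=hF_0/a^2$. Put $\delta=a/(20\sqrt{hL})$ and $k=\lfloor4S\rfloor$.

The server runs one trial for each list $(m_1,\dots,m_k)$ of nonnegative integers with sum at most $84S\sqrt{hL}$. A trial starts at $0$ and lasts at most $1+\lfloor4F_0/(h\varepsilon^2)\rfloor$ rounds. A message of norm less than $c$ is added to the current point. At the $i$-th message of norm $c$, the server moves a distance $m_i\delta$ in its direction, or ends the trial if $i>k$.

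If $k=0$ there is one list. Otherwise $k\ge2S$, and the number of lists is at most $(e(1+42\sqrt{hL}))^k\le(117\sqrt{hL})^{4S}$.

Consider the ideal run that always guesses $m=\lceil\|\Delta\|/\delta\rceil$, until the first round with $\mathcal E\le h\varepsilon^2$. That round reaches accuracy $\varepsilon$. Each earlier round that needs a guess has $h\mathcal E\ge a^2$, so $\delta\le\sqrt{\mathcal E/L}/20$. By Lemma 1, overshooting $y_\tau$ by at most $\delta$ raises $f$ by at most $4\sqrt{L\mathcal E}\,\delta+L\delta^2/2\le\mathcal E/4$.

Thus every earlier round lowers $f$ by at least $\mathcal E/4$, and $\sum\mathcal E\le4F_0$ over these rounds. There are at most $4F_0/(h\varepsilon^2)$ of them, and at most $4S$ need a guess. Each guess satisfies $m\le21\sqrt{hL}\,h\mathcal E/a^2$, so the guesses sum to at most $84S\sqrt{hL}$. Hence some trial follows the ideal run. □

## C LOWER BOUNDS

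### C.1 PROOF SKETCH AND MAIN LEMMAS

We first build many maps that move in the same direction at every point but by different lengths. Each map decreases its own potential. Any fixed point has low potential for only an exponentially small fraction of the maps. We then realize each map as local training on a smooth function.

**Definition 1.** A *descent system with constant $C_0$* on a separable Hilbert space $\mathcal V$ consists of $D:\mathcal V\to\mathcal V$, $P:\mathcal V\to\mathbb R$ with $P(0)=0$, and $\rho:\mathcal V\to[1,\infty)$. With $\Psi=I+D$, they must satisfy:

- **(D1)** $D$ is $\frac14$-Lipschitz, and $\rho$, $\nabla(\rho^2)$ and $\nabla P$ are $C_0$-Lipschitz.
- **(D2)** $\|D\|\le C_0\rho$, $\|\nabla P\|\le C_0\rho$ and $\rho/C_0\le\rho\circ\Psi\le C_0\rho$.
- **(D3)** $P-P\circ\Psi\ge\rho^2/C_0$.

The *depth* of a point is $H(z)=\rho(z)^2/C_0-P(\Psi z)$.

**Lemma 3** (hidden lengths). *Let $\mathcal V=\mathbb R\times\ell^2$. There are absolute constants $C_0,M$, a vector field $v$ with $\|v\|\ge1$, and descent systems with constant $C_0$ indexed by $\theta\in\{0,1\}^{\mathbb N}$, such that $D_\theta(z)=\lambda_\theta(z)v(z)$ with $\lambda_\theta(z)\in[1,2]$. For uniformly random $\theta$ and every $z=(t,u)$,*

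$$\mathbb E_\theta\sup_{\|z'-z\|\le1}e^{H_\theta(z')}\le C_0\,0.96^{\,m},\qquad m=\max\{0,\lfloor t/M\rfloor\}.\tag{C.1}$$

**Lemma 4** (realization). *For every $C_0$ there is a $K_1\ge1$ with the following property. Given a descent system with constant $C_0$ and an integer $\tau\ge K_1$, there are a Hilbert space $\mathcal H$ and continuous maps $X_j:\mathcal V\to\mathcal V\oplus\mathcal H$, $j\in\mathbb Z$, with $X_0(z)=z$ and $X_{j+\tau}=X_j\circ\Psi$, such that:*

*(a) $\|X_j(z)-X_l(z')\|\ge1/(K_1\tau)$ whenever $j\not\equiv l\pmod\tau$. The $\mathcal V$-component $Y_j$ of $X_j$ is injective.*

*(b) The points $X_j(z)$, $0\le j\le\tau+1$, span at most $K_1$ dimensions. For these $j$, $Y_j(z)-z$ is a linear combination of $D(z)$ and the values of $\nabla P$ and $\nabla(\rho^2)$ at $z$ and $\Psi z$.*

*(c) Let $E=\{z:H(z)\le T\}$ contain $0$. There is a $K_1$-smooth $F$ on $\mathcal V\oplus\mathcal H$ with $F(0)-\inf F\le K_1T$ and*

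$$X_{j+1}(z)=X_j(z)-\tfrac1\tau\nabla F(X_j(z))\qquad(z\in E,\ 0\le j\le\tau).$$

The lemmas are proved in Appendices D and E. By (a), the gradients in (c) have norm at least $1/K_1$.

### C.2 PROOFS OF THE THEOREMS

Take $K\ge\max\{4K_1^3,8C_0\}$, and note that $\tau\ge hL\ge K$. Set

$$a=\max\{c,2K_1h\varepsilon\},\qquad T=\frac{hF_0}{K_1a^2}\ge\frac S{4K_1^3}.$$

By (C.1) and Markov's inequality, any $R\le K^{-1}e^{S/K}$ points chosen independently of $\theta$ satisfy

$$\Pr_\theta\big[\max_rH_\theta(z_r)>T\big]\le RC_0e^{-T}\le1/8.\tag{C.2}$$

*Proof of Theorem I.* We answer the server without choosing $\theta$. We maintain a linear isometry $U$ from a subspace of $\mathcal V$, initially $\{0\}$, into $\mathbb R^d$. Given $x_r$, put $z_r=U^*x_r/a$. Extend the domain of $U$ to contain $v(z_r)$, sending any new orthogonal direction to a direction orthogonal to $x_1,\dots,x_r$. Answer with $c\,Uv(z_r)/\|v(z_r)\|$.

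After $R$ rounds, (C.2) provides a $\theta$ with all $z_r\in E$, including $z_1=0$. Take $X_j$ and $F$ from Lemma 4. Extend $U$ to contain all $X_j(z_r)$ with $0\le j\le\tau+1$, now using directions orthogonal to all $R$ queries. This needs at most $(K_1+2)R\le d$ dimensions. Every direction added after query $r$ is orthogonal to $x_r$, so the final $U$ satisfies $U^*x_r=az_r$ for every $r$. Define

$$f(x)=\frac{a^2}h\,F(U^*x/a).$$

This function has smoothness $K_1/h\le L$ and gap at most $a^2K_1T/h=F_0$.

The gradients $\nabla F(X_j(z_r))$ lie in the domain of $U$. By induction, the local iterates of round $r$ are therefore $y_j=x_r+aU(X_j(z_r)-z_r)$. Their gradients have norm at least $a/(K_1h)\ge2\varepsilon$. The update is $a\lambda_\theta(z_r)Uv(z_r)$ and has norm at least $a\ge c$. Its clipped version is exactly the answer we gave, so the simulated run is the true run on $f$. □

*Proof of Corollary I.* For the FedAvg server, the same simulation gives $z_{r+1}=z_r+(t_{r+1}-t_r)v(z_r)$, where the first coordinates $t_r$ are nondecreasing. Suppose $t_r\in[Mm,M(m+1))$. By formula (D.1) for $v$, at most $m+1$ of the other coordinates of $z_r$ are nonzero, so $\|v(z_r)\|=\mathcal O(\sqrt{m+1})$.

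The iterates in this slab thus form a path of length $\mathcal O(\sqrt{m+1})$. They are covered by $\mathcal O(\sqrt{m+1})$ unit balls centered at iterates. By (C.1),

$$\Pr_\theta\big[\max_rH_\theta(z_r)>T\big]\le\mathcal O(e^{-T})\sum_{m\ge0}\sqrt{m+1}\;0.96^{\,m}.$$

This is below $1$ for an absolute constant $T$. Repeat the previous proof with this $T$ and $a=\sqrt{hF_0/(K_1T)}$. If $K\ge K_1^{3/2}T^{1/2}$, then $a\ge c$ and $a/(K_1h)\ge K^{-1}\sqrt{F_0/h}$. □

*Proof of Theorem III.* Let $\mathcal V_0\subset\mathcal V$ consist of the coordinate $t$ and the coordinates $u_k$ with $k\le(x_{\max}/a+2)/M$. Let $\mathcal B$ be its closed ball of radius $x_{\max}/a$. By (D.1) and Lemma 4(b), $v(z)$ and $Y_0(z),\dots,Y_{\tau+1}(z)$ lie in $\mathcal V_0$ for $z\in\mathcal B$. Only finitely many bits of $\theta$ affect $H_\theta$ on $\mathcal B$, and we set the others to zero.

Fix a small $\delta>0$. By compactness, there is an $N$ such that for each $\theta$, all $X_j(z)$ with $z\in\mathcal B$ and $0\le j\le\tau+1$ lie within $\delta$ of a subspace $\mathcal V_0\oplus\mathcal H_\theta$ with $\dim\mathcal H_\theta\le N$.

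Write $\mathbb R^d=\mathcal V_0\oplus\mathbb R^{d'}$. In the *ideal run*, a query with $\mathcal V_0$-component $az_r$ is answered by $c\,v(z_r)/\|v(z_r)\|$. Embed $\mathcal H_\theta$ in a uniformly random $N$-dimensional subspace of $\mathbb R^{d'}$. The ideal run depends on neither $\theta$ nor this subspace. So the $\mathcal H_\theta$-component $aw_r$ of $x_r$ has mean square at most $x_{\max}^2N/d'$. For large $d$, (C.2) lets us fix $\theta$ and the embedding so that, with probability at least $3/4$ over the server's randomness, all $z_r\in E$ and all $\|w_r\|\le\delta$.

Let $\Pi$ project onto $\mathcal V_0\oplus\mathcal H_\theta$, and put $f(x)=\frac{a^2}hF(\Pi x/a)$. As before, $f$ satisfies Assumption 1. Define

$$\hat g(x)=-\frac a{\eta_l}\,\Pi\big(X_{j+1}(z)-X_j(z)\big)\qquad\text{if }\ \Pi x/a=\Pi X_j(z)+w,$$

where $z\in E\cap\mathcal B$, $0\le j<\tau$, $w\in\mathcal H_\theta$ and $\|w\|\le\delta$. Elsewhere put $\hat g=\nabla f$. If $4\delta<1/(K_1\tau)$, Lemma 4(a) determines first $j$ and then $z$, so $\hat g$ is well defined. Smoothness gives $\|\hat g-\nabla f\|\le2K_1a\delta/h$.

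Let $p=1/(4n\tau R)$. The oracle returns $\hat g+(\nabla f-\hat g)/p$ with probability $p$, and $\hat g$ otherwise. It is unbiased, and its variance is at most $(2K_1a\delta/h)^2/p\le\sigma^2$ for small $\delta$.

With probability at least $1/2$, the good event above holds and the rare value is never returned. Then $\Pi y_j/a=\Pi X_j(z_r)+w_r$ and the update is $aD_\theta(z_r)$. The true run therefore equals the ideal run. All its gradients have norm at least $\frac ah(K_1^{-1}-2\tau\delta-2K_1\delta)$, which exceeds $\varepsilon$ for small $\delta$. □

## D HIDING THE UPDATE LENGTHS

We prove Lemma 3. In a point $z=(t,u)$, think of $t$ as time and of $u_0,u_1,\dots$ as memory cells. The map $\Psi$ is an Euler step along $v$ whose length depends on $\theta$. During the $k$-th block of time, the discretization error shifts cell $k$ by about $\theta_k$. The potential rewards time and penalizes wrong cells.

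**Construction.** Let $q(w)=\sin^2(\pi w)$. Let $W=q$ on $[-\frac12,\frac12]$ and $W=(1+q)/2$ elsewhere. Then:

- $W'$ is $2\pi^2$-Lipschitz and equals $q'$ or $q'/2$ at each point;
- $W\ge q$, and $W(w)\ge\frac12$ for $|w|\ge\frac12$;
- $|q'|\le\pi$ and $q'^2\le40q$.

Fix a nonzero smooth $\beta:\mathbb R\to[0,1]$ supported in $[\frac14,\frac34]$. Put $b=2\beta'/\int\beta'^2$, so that $\int b=0$ and $\int\beta b'=-2$. For large constants $M\ge M_0\ge10$, define

$$\mathbf b(s)=(b(s-k))_{k\ge0},\qquad\ell(s)=1+\sum_k\theta_k\beta(s-k),\qquad\Gamma(t)=\int_0^{t/M}\Big(M\mathbf b-\tfrac12\ell\,\mathbf b'\Big)\,ds .$$

Then $\Gamma_k(t)=0$ for $t\le M(k+\frac14)$ and $\Gamma_k(t)=\theta_k$ for $t\ge M(k+\frac34)$. With $p=(q'(u_k))_{k\ge0}$, set

$$\begin{aligned}
v&=\Big(1,\ \mathbf b(t/M)-\frac p{400M}\Big),&\lambda&=1+\big(\ell(t/M)-1\big)\min\Big\{1,\frac{M_0}{\|p\|}\Big\},\\
\rho&=\sqrt{1+\|p\|^2},&P&=-\frac t{8M}+\sum_kW\big(u_k-\Gamma_k(t)\big),
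\end{aligned}\tag{D.1}$$

and $D=\lambda v$. Below, $C$ denotes constants independent of $\theta$, $M_0$ and $M$.

**Conditions (D1) and (D2).** The factor $\chi=\min\{1,M_0/\|p\|\}$ is $C/M_0$-Lipschitz. The product $\chi p=\mathrm{clip}_{M_0}(p)$ is $C$-Lipschitz with norm at most $M_0$. So $\chi v$ is bounded by $C$ and is $C/M_0$-Lipschitz. Hence $D=v+(\ell-1)\chi v$ is $C/M_0$-Lipschitz, and this constant is at most $\frac14$ for large $M_0$.

The functions $\rho$ and $\nabla(\rho^2)$ are Lipschitz because $q$ has bounded derivatives. At each $t$, all but at most one $\Gamma_k$ are integers with zero derivative. Also, $\Gamma'$ and $\Gamma''$ are bounded. It follows that $\nabla P$ is $C$-Lipschitz and $\|\nabla P\|\le C\rho$.

Finally, $\|D\|\le C+\rho/(200M)$, so $|\rho\circ\Psi-\rho|\le C+\rho/2$. Since $\rho\ge1$ everywhere, $\rho\circ\Psi$ and $\rho$ are comparable.

**Condition (D3).** Call cell $k$ *active* if $[t,t+2]$ meets $[M(k+\frac14),M(k+\frac34)]$. At most one cell is active.

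For an inactive cell, $\Gamma_k$ is a constant integer during the step, and $u_k$ changes by $-\lambda p_k/(400M)$. By the properties of $W'$, its term in $P$ decreases by an amount between $p_k^2/(1600M)$ and $p_k^2/(100M)$.

For the active cell, Taylor's formula gives

$$\Gamma(t+\lambda)-\Gamma(t)=\lambda\mathbf b+\frac{\lambda(\lambda-\ell)}{2M}\,\mathbf b'+\mathcal O(M^{-2}),$$

with $\mathbf b,\mathbf b',\ell$ evaluated at $t/M$. We have $\lambda=\ell$ when $\|p\|\le M_0$. So $u_k-\Gamma_k$ changes by at most $\frac1M\big(\frac\pi{200}+C\,\mathbb 1_{\|p\|>M_0}+\frac CM\big)$. Since $W$ is $\pi$-Lipschitz,

$$M(P-P\circ\Psi)\ge\frac18+\frac{\|p\|^2-\pi^2}{1600}-\frac{\pi^2}{200}-C\,\mathbb 1_{\|p\|>M_0}-\frac CM\ge\frac{\rho^2}{3200}$$

for large $M_0$ and $M$. Fix these two constants. Then (D1)–(D3) hold for every sufficiently large $C_0\ge3200M$. The same estimates give $P-P\circ\Psi\le C+\rho^2/(100M)$.

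**The bound (C.1).** Let $\|z'-z\|\le1$. Then $\rho(z')\le\rho(z)+C$ and $P(z')\ge P(z)-C\rho(z)$. Using $\|p\|^2/160\le\frac14\sum_kq(u_k)$, we get

$$H(z')\le\Big(\frac1{C_0}+\frac1{100M}\Big)(\rho(z)+C)^2+C\rho(z)-P(z)\le C+\frac14\sum_kq(u_k)-P(z).$$

For $k\ne m$, the number $\Gamma_k(t)$ is an integer, so $q(u_k)\le W(u_k-\Gamma_k(t))$. For $k<m$, it equals $\theta_k$. Therefore

$$H(z')\le C+\frac m8-\frac38\,\#\{k<m:\ |u_k-\theta_k|\ge\tfrac12\}.$$

The events being counted are independent, and each has probability at least $\frac12$. Since $e^{1/8}(1+e^{-3/8})/2<0.96$, (C.1) follows after enlarging $C_0$. □

## E REALIZING A DESCENT SYSTEM BY LOCAL STEPS

We prove Lemma 4. We first prescribe a path from each $z$ to $\Psi z$, with function values along it. These values may be inconsistent between neighboring paths. We cancel the inconsistency by rotations in extra dimensions and then apply Lemma 2.

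### E.1 ADDITIONAL DEFINITIONS

Put $\eta=1/\tau$ and $s_j=j\eta$. For a sequence, write $\dot a_j=(a_{j+1}-a_j)/\eta$. Estimates are for $|j|\le2\tau$, and implied constants depend only on $C_0$. Complex spaces are treated as real Hilbert spaces. By (D1), $\Psi$ is a bi-Lipschitz bijection.

**Tame maps.** A map $A$ from $\mathcal V$ to a Hilbert space is *tame* if it is $\mathcal O(1)$-Lipschitz and $\|A\|\lesssim\rho$. Composition with $\Psi^{\pm1}$ preserves tameness. We use the following *square-root rule*: if $\phi\asymp\rho^2$ and $|\phi(z)-\phi(z')|\lesssim(\rho(z)+\rho(z'))\|z-z'\|$, then $\sqrt\phi$ is tame. The second condition holds for $P$, for $P\circ\Psi$ and for inner products of tame maps.

**Regular sequences.** A real sequence is *regular* if it and its difference quotients of each fixed order are $\mathcal O(1)$. Samples of a fixed smooth function at the $s_j$ are regular. So are sums, products, difference quotients and $\eta$-weighted partial sums of regular sequences.

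**Forms.** A *form* is a function of a pair $(z,z')$. We write

$$\mathrm d\phi=\phi(z')-\phi(z),\qquad\langle N,\mathrm dZ\rangle=\langle N(z),Z(z')-Z(z)\rangle .$$

We write $\omega\equiv\omega'$ if $|\omega-\omega'|\lesssim\|z-z'\|^2$ for all pairs. A form is *admissible* if it is equivalent in this sense to $\langle N,\mathrm dZ\rangle$, with $N$ tame and $Z$ an $\mathcal O(1)$-Lipschitz map. Examples are $\mathrm dP\equiv\langle\nabla P,\mathrm dz\rangle$ and, for tame $A$ and $B$, the form $\mathrm d\langle A,B\rangle\equiv\langle(A,B),\mathrm d(B,A)\rangle$.

### E.2 USEFUL LEMMAS

**Lemma 5.** *Let $\omega$ be admissible and let $\epsilon_0>0$ be a constant. There are tame $A,B$ with $\|A\|,\|B\|\le\epsilon_0\rho$ and*

$$\langle B(z),A(z')\rangle-\langle A(z),B(z')\rangle\equiv\omega .$$

*Proof.* Write $\omega\equiv\langle N,\mathrm dZ\rangle$. Let $g$ be a centered Gaussian process on the target space of $Z$ with $\mathbb E\,g(x)g(y)=\langle x,y\rangle$. For integers $k\ge0$, put $\psi_k=\cos(\frac\pi2(\log_2\rho-k))$ where $|\log_2\rho-k|\le1$, and $\psi_k=0$ elsewhere. Then $\sum_k\psi_k^2=1$, each $\psi_k$ is $\mathcal O(2^{-k})$-Lipschitz, and at most two are nonzero at any point.

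For a small constant $\mu$, let $A$ and $B$ have the following components in complex $L^2$:

$$A^{(k)}=\mu2^k\psi_k\,e^{\mathrm ig(Z)/(\mu^22^k)},\qquad B^{(k)}=\frac{\mathrm i\mu}2\,g(\psi_kN)\,e^{\mathrm ig(Z)/(\mu^22^k)} .$$

Then $\|A\|\le2\mu\rho$ and $\|B\|=\mu\|N\|/2$. The maps $2^k\psi_k$ and $\psi_kN$ are $\mathcal O(1)$-Lipschitz with norm $\mathcal O(2^k)$. Together with $\mathbb E\,g(x)^2g(y)^2\le3\|x\|^2\|y\|^2$, this shows that $A$ and $B$ are $\mathcal O(1)$-Lipschitz.

Since $\mathbb E[g(x)\sin g(y)]=\langle x,y\rangle e^{-\|y\|^2/2}$, the left side of the claim equals

$$\Big\langle\frac{N(z)+N(z')}2,\ \mathrm dZ\Big\rangle\,\Theta,\qquad\Theta=\sum_k\psi_k(z)\psi_k(z')\exp\Big(-\frac{\|\mathrm dZ\|^2}{2\mu^44^k}\Big)\in[0,1].$$

For fixed $z$, the factor $\Theta$ equals $1$ at $z'=z$ and is $\mathcal O(1/\rho(z))$-Lipschitz in $z'$. The difference from $\langle N,\mathrm dZ\rangle$ is $(\Theta-1)\langle N,\mathrm dZ\rangle+\frac\Theta2\langle\mathrm dN,\mathrm dZ\rangle$, which is $\mathcal O(\|z-z'\|^2)$. □

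**Lemma 6** (correcting rotation). *Let $r\asymp\rho$ be tame, let $a_j$ be regular, and put $w_j=a_je^{\mathrm is_j}r$. Let $\omega_k$ be $\mathcal O(1)$ many admissible forms, and let $b_{k,j}$ and $\dot b_{k,j}$ be $\mathcal O(1)$. There are maps $\hat w_j$ into a Hilbert space with $\|\hat w_j\|=|w_j|$, $\|\dot{\hat w}_j\|=|\dot w_j|$ and*

$$\langle\dot{\hat w}_j,\mathrm d\hat w_j\rangle\equiv\langle\dot w_j,\mathrm dw_j\rangle-a_ja_{j+1}\sum_kb_{k,j}\,\omega_k .$$

*The maps $\hat w_j$ and their first two difference quotients are tame. For fixed $z$, the $\hat w_j(z)$ span $\mathcal O(1)$ dimensions.*

*Proof.* After rescaling the $\omega_k$, we may assume that $\tilde b_{k,j}=b_{k,j}\,\eta/\sin\eta$ lies in $[-\frac12,\frac12]$. Lemma 5 gives $A_k,B_k$ for $\omega_k$ with $\sum_k(\|A_k\|^2+\|B_k\|^2)\le r^2/2$. Let $U$ consist of the blocks $(A_k,B_k,0,0)$ and a last block $(r_0,0)\in\mathbb R^2$, where $r_0>0$ is chosen so that $\|U\|=r$. By the square-root rule, $U$ is tame.

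Let $J_j$ rotate the last block by a right angle and act on block $k$ by

$$\begin{pmatrix}0&-b&-b'&0\\ b&0&0&b'\\ b'&0&0&-b\\ 0&-b'&b&0\end{pmatrix},\qquad b=\tilde b_{k,j},\quad b'=\sqrt{1-b^2}.$$

Then $J_j$ is skew-symmetric and orthogonal, and $\dot J_j=\mathcal O(1)$. Multiplying out and using Lemma 5 gives $\langle J_jU,\mathrm dU\rangle\equiv-\sum_k\tilde b_{k,j}\omega_k$.

Define orthogonal maps by $O_0=I$ and $O_{j+1}=O_j(\cos\eta\,I+\sin\eta\,J_j)$, and put $\hat w_j=a_jO_jU$. With $p_j=(a_{j+1}\cos\eta-a_j)/\eta$ and $q_j=a_{j+1}(\sin\eta)/\eta$, we have

$$\dot{\hat w}_j=O_j(p_jI+q_jJ_j)U,\qquad\dot w_j=e^{\mathrm is_j}(p_j+\mathrm iq_j)\,r .$$

This gives the norm identities and the tameness claims. It also gives

$$\langle\dot{\hat w}_j,\mathrm d\hat w_j\rangle=a_jp_j\langle U,\mathrm dU\rangle+a_jq_j\langle J_jU,\mathrm dU\rangle .$$

The stated equivalence follows because $\langle U,\mathrm dU\rangle\equiv\frac12\mathrm d(r^2)\equiv r\,\mathrm dr$ and $\langle\dot w_j,\mathrm dw_j\rangle=a_jp_j\,r\,\mathrm dr$. Finally, block $k$ of $\hat w_j(z)$ always lies in $\mathrm{span}\{A_k(z),B_k(z)\}^4$. □

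### E.3 PROOF OF LEMMA 4

**Step 1: paths and values.** Fix a smooth $\kappa:\mathbb R\to[0,1]$ equal to $0$ for $s\le\frac13$ and to $1$ for $s\ge\frac23$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. For a small $\delta<\frac14$, put $\xi(s)=\chi(s/\delta)$. Put $\gamma(s)=1-\xi(16s)-\xi(16s-16)$ on $[0,1]$ and $\gamma=0$ elsewhere. We require $\eta\le\delta/32$, which holds for $\tau\ge K_1$.

For a large $\Lambda$, set

$$r_1=\Lambda\sqrt{2C_0^2\rho^2-\|\nabla P\|^2},\qquad\nu=2\Lambda^2C_0^2+|e^{2\pi\mathrm i\eta}-1|^2/\eta^2,$$

$$Q(z,s)=\xi(s)\Big[-s\Lambda\nabla P(z)+\frac\nu4\,s(s-\eta)\,\nabla(\rho^2)(z)\Big].$$

For $0\le j\le\tau$ and $s=s_j$, define $\bar X_j=(Y_j,w_j^0,w_j^1,w_j^2)\in\mathcal V\oplus\mathbb C^3$ by

$$\begin{aligned}
Y_j&=z+\kappa(s)D(z)+Q(z,s)+Q(\Psi z,s-1),\\
w_j^0&=\big[(1-\kappa(s))\rho(z)+\kappa(s)\rho(\Psi z)\big]\,(e^{2\pi\mathrm is}-1),\\
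w_j^1&=s\,\xi(s)\,e^{\mathrm is}\,r_1(z)+(s-1)\,\xi(s-1)\,e^{\mathrm i(s-1)}\,r_1(\Psi z),\\
w_j^2&=\gamma(s)\,e^{\mathrm is}\,r_2(z),
\end{aligned}$$

where $r_2$ is chosen below. Then $\bar X_0=z$ and $\bar X_\tau=\Psi z$. Extend to all $j$ by $\bar X_{j+\tau}=\bar X_j\circ\Psi$. Put $G_j=(\bar X_{j+1}-\bar X_j)/\eta$. Direct computation gives

$$\|G_0\|^2=\nu\rho^2,\qquad\dot Y_0=-\Lambda\nabla P,\qquad\dot Y_0-\dot Y_{-1}=\tfrac\eta2\nabla\|G_0\|^2.\tag{E.1}$$

Define the intended function values by

$$\Phi_0=\Lambda P,\qquad\Phi_{j+1}=\Phi_j-\tfrac\eta2\big(\|G_j\|^2+\|G_{j+1}\|^2\big)\quad(j\in\mathbb Z).\tag{E.2}$$

We need $\Phi_\tau=\Lambda P\circ\Psi$. Write $\Phi_0-\Phi_\tau=\Sigma+e_0r_2^2$, where $\Sigma$ is the contribution of $Y$, $w^0$ and $w^1$. The number $e_0$ is bounded in terms of $\delta$. It is at least $1$ by Cauchy–Schwarz, since $\gamma$ rises from $0$ to $1$.

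The difference quotients of the $Q$ terms and of $w^1$ are at most $C_\Lambda\rho$, uniformly in $\delta$. They vanish for all but $\mathcal O(\delta\tau)$ indices. Hence

$$\Sigma\le(C_1+C_\Lambda\delta)\rho^2,\qquad\mathrm{Lip}(Y_j-I)\le\tfrac14+C_\Lambda\delta\quad(0\le j\le\tau),$$

where $C_1$ depends only on $C_0$, and $C_\Lambda$ only on $C_0$ and $\Lambda$. Choose $\Lambda=C_0(C_1+2)$, then $\delta$ with $C_\Lambda\delta\le\frac14$, and set

$$r_2^2=\big(\Lambda(P-P\circ\Psi)-\Sigma\big)/e_0 .$$

By (D1)–(D3), $r_2\asymp\rho$. By the square-root rule, $r_1$ and $r_2$ are tame. We now have $\Phi_{j+\tau}=\Phi_j\circ\Psi$ and $\|Y_j(z)-Y_j(z')\|\gtrsim\|z-z'\|$.

**Step 2: the inconsistency between paths.** Let

$$\Omega_j=\mathrm d\Phi_j+\langle G_j,\mathrm d\bar X_j\rangle .$$

This is the Taylor remainder between $\bar X_j(z)$ and $\bar X_j(z')$ if the gradient is $-G_j$.

Near each integer value of $s$, the two adjacent pieces of the path are given by one smooth formula. So $\bar X_j-z$ is a combination of $\mathcal O(1)$ tame maps with regular coefficients. Expanding (E.2) gives an exact identity $\Omega_j=\sum_k\alpha_{k,j}\omega_k$, with $\mathcal O(1)$ admissible forms $\omega_k$ and regular sequences $\alpha_k$.

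By (E.1), $\Omega_0\equiv0$. Using also $\bar X_{-1}=z-\eta G_{-1}$, we find

$$\frac{\Omega_0-\Omega_{-1}}\eta=\tfrac12\Big(\langle\nabla\|G_0\|^2,\mathrm dz\rangle-\mathrm d\|G_0\|^2\Big)+\Big(\langle G_{-1},\mathrm dG_{-1}\rangle-\tfrac12\mathrm d\|G_{-1}\|^2\Big)\equiv0 .$$

Newton's interpolation formula therefore gives

$$\Omega_j\equiv\Omega_j-\Omega_0-s_j\,\frac{\Omega_0-\Omega_{-1}}\eta=s_js_{j+1}\sum_k\tilde\alpha_{k,j}\,\omega_k.\tag{E.3}$$

Here $\tilde\alpha_{k,j}$ is the divided difference $\alpha_k[s_{-1},s_0,s_j]$. For $j\in\{-1,0\}$ we set it to $\tilde\alpha_{k,1}$. A divided difference on grid nodes is a convex combination of divided differences of the same order on consecutive nodes. Applying this to orders two and three shows that $\tilde\alpha_{k,j}$ and its difference quotient are $\mathcal O(1)$.

**Step 3: cancellation.** We apply Lemma 6 twice.

- Replace $w_j^1$ for $|j|\le\tau/2$, using $a_j=s_j\xi(s_j)$ and $b_{k,j}=\xi(4s_j)\tilde\alpha_{k,j}$. Wherever $b_{k,j}\ne0$, we have $a_ja_{j+1}=s_js_{j+1}$. By (E.3), this subtracts $\xi(4s_j)\Omega_j$ up to equivalence.
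- Replace $w_j^2$ for $0\le j\le\tau$, using $a_j=\gamma(s_j)$ and $b_{k,j}=\big(1-\xi(4s_j)-\xi(4s_j-4)\big)\alpha_{k,j}$. Wherever $b_{k,j}\ne0$, we have $a_ja_{j+1}=1$.

Both replacements vanish near the ends of their index ranges, so they extend by $\hat w_{j+\tau}=\hat w_j\circ\Psi$. Since $\Omega_{j+\tau}(z,z')=\Omega_j(\Psi z,\Psi z')$, the first replacement also subtracts $\xi(4s_j-4)\Omega_j$ near $j=\tau$.

The three weights sum to one. So $X_j=(Y_j,w_j^0,\hat w_j^1,\hat w_j^2)$ satisfies

$$\mathrm d\Phi_j+\langle\dot X_j,\mathrm dX_j\rangle\equiv0,\qquad\|\dot X_j\|=\|G_j\|.\tag{E.4}$$

Moreover, $X_0=z$, and $\dot X_j$ and $\ddot X_j$ are tame. Property (b) follows from the formula for $Y_j$ and Lemma 6.

**Step 4: separation.** Consider two points $X_j(z)$ and $X_l(z')$ at distance $\Xi$. Using $X_{j+\tau}=X_j\circ\Psi$, relabel them so that $0\le j<\tau$ and $\bar s:=|s_j-s_l|\le\frac12$. The lower Lipschitz bounds for $Y_j$ and $Y_l$ give

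$$\|z-z'\|\lesssim\Xi+\min\{\rho(z),\rho(z')\}\,\bar s.\tag{E.5}$$

Write $w_j^0(z)=\varrho o$ and $w_l^0(z')=\varrho'o'$, where $o=e^{2\pi\mathrm is_j}-1$ and $o'=e^{2\pi\mathrm is_l}-1$. Then $\varrho\asymp\rho(z)$ and $\varrho'\asymp\rho(z')$. By (E.5), $|\varrho-\varrho'|\lesssim\Xi+\rho(z')\bar s$.

The number $\varrho o$ lies on the real line spanned by $\mathrm ie^{\mathrm i\pi s_j}$. The distance from $\varrho'o'$ to this line is $\varrho'|o'|\sin(\pi\bar s)$, so $\rho(z')|o'|\bar s\lesssim\Xi$. Consequently,

$$2\varrho\sin(\pi\bar s)=\varrho\,|o-o'|\le\Xi+|\varrho-\varrho'|\,|o'|\lesssim\Xi .$$

Combining this with (E.5) and the Lipschitz bound on $\rho$ gives

$$\|z-z'\|+(\rho(z)+\rho(z'))\,\bar s\lesssim\Xi.\tag{E.6}$$

This proves (a).

**Step 5: interpolation.** Assign the value $\Phi_j(z)$ and the gradient $-\dot X_j(z)$ to the point $X_j(z)$. By (E.6), this assignment is well defined. Since $\dot X$ and $\ddot X$ are tame, (E.6) also gives

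$$\|\dot X_k(z')-\dot X_j(z)\|\lesssim\Xi\qquad\text{for every }k\text{ between }j\text{ and }l .$$

Taking $k=l$ gives the gradient condition of Lemma 2.

By (E.2) and (E.4), the remainder $\Phi_l(z')-\Phi_j(z)+\langle\dot X_j(z),X_l(z')-X_j(z)\rangle$ equals

$$\mathcal O(\|z-z'\|^2)\pm\eta\sum_{k=\min(j,l)}^{\max(j,l)-1}\Big(\langle\dot X_j(z),\dot X_k(z')\rangle-\tfrac12\|\dot X_k(z')\|^2-\tfrac12\|\dot X_{k+1}(z')\|^2\Big).$$

Each summand is $\mathcal O(\rho(z')\Xi)$, and there are $\bar s/\eta$ of them. By (E.6), the remainder is $\mathcal O(\Xi^2)$. This is the value condition of Lemma 2.

Apply Lemma 2 to $\{X_j(z):z\in E,\ 0\le j\le\tau\}$ with $C'=K_1$. On this set, $\Phi_j(z)\ge\Lambda P(\Psi z)$ and $\|\dot X_j(z)\|\lesssim\rho(z)$. For large $K_1$, it follows that

$$\Phi_j(z)-\frac{\|\dot X_j(z)\|^2}{2K_1}\ge-\Lambda H(z)\ge-\Lambda T .$$

Since $F(0)=\Phi_0(0)=0$, we obtain $F(0)-\inf F\le\Lambda T\le K_1T$. Finally, $\nabla F(X_j(z))=-\dot X_j(z)$ is the recursion in (c). □
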